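# Bounded, linear or exponential: the least order of controllers for ODE-transport interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many states a linear time-invariant output feedback needs in order to impose a large decay rate $\delta$ on an ordinary differential equation (ODE) coupled with transport equations. The input and output are scalar, the transport channels share one delay $h$, and every mode is controllable and observable. Partial pole placement spends a state on each of the $n_0$ eigenvalues to the right of $-\delta$, and $n_0$ is exponential in $\delta$ whenever the spectrum is infinite. We prove that, up to constant factors, the least order is $1$, $\delta$ or $e^{h\delta/r}$. An algebraic test selects the case and computes the rational number $r$. With one channel, $O(\delta)$ states always suffice. With at least two channels, at least two ODE states and generic data, every controller needs a fixed fraction of $n_0$ states. For a family of ring interconnections, this fraction is computed exactly.

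## 1 Introduction

A controller for a distributed parameter system must run with finitely many states. For wide classes of plants, including retarded delay systems, it has long been known that finitely many suffice [2, 3]. Bajodek, Lhachemi and Valmorbida [1] obtain such controllers by partial pole placement and apply them to ODE-transport interconnections. Their controller contains a copy of each of the $n_0(\delta)$ modes that decay more slowly than required. For transport couplings this number is typically exponential in $\delta$, which raises the question of whether the cost is due to the method or to the plant.

Most work on the order gives sufficient conditions. For parabolic systems, see [4] for computable orders and [5, 6] for reduced-order designs; order estimates are listed as a topic for future research in [5]. For delay systems, finite spectrum assignment [7] uses an infinite-dimensional controller, which can be implemented through a low-pass filter [8]. Low-order designs exist for special classes [10]. Rates of rational approximation are also known [9], but they concern the distance to one given transfer function and do not bound the order of all stabilizing controllers. Bounds of the latter kind exist for some rational plants [11]. To our knowledge, the growth of the least order has not been determined for plants with internal delays.

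This work determines it under the following assumptions:

- the input and the output are scalar,
- the transport channels have a common delay,
- every mode is controllable and observable,
- the controller is linear and time-invariant.

The least order $n^\star(\delta)$ is then bounded, of order $\delta$, or of order $e^{h\delta/r}$ (Theorem 2). For the single-channel interconnection of [1], the exponential order can therefore be reduced to $O(\delta)$. With a second channel it generically cannot be reduced below a constant times $n_0$. For two ODEs that exchange delayed scalar signals, one carrying the actuator and the other the sensor, $n^\star/n_0\to1/2$ (Theorem 3).

Section 2 sets the problem and defines $r$. Section 3 constructs the controllers. Section 4 proves matching lower bounds, and Section 5 treats examples.

**Notation:** We set $\rho=e^{h\delta}$ and $\mathbb H_\delta=\{s:\operatorname{Re}s\ge-\delta\}$. The boundary of $\mathbb H_\delta$ is the line $\mathbb L_\delta$, whose points are written $s=-\delta+i\omega$. For $f\in\mathbb R[s,w]$, we write $f=\sum_jf_j(s)w^j$ and $\tilde f(s)=f(s,e^{-hs})$, and $\deg0=-\infty$. Asymptotic notation refers to $\delta\to\infty$, and $\asymp$ denotes equality up to positive constant factors. The constant $c>0$ may change from line to line. It does not depend on $\delta$, $s$ or the controller.

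## 2 Preliminaries and assumptions

### 2.1 System data

Consider the interconnection

$$
\begin{cases}
\dot x(t)=Ax(t)+Bz(t,0)+B_uu(t),\\
\partial_tz(t,\theta)=\tfrac1h\partial_\theta z(t,\theta),\quad\theta\in(0,1),\\
z(t,1)=Cx(t),\qquad y(t)=C_yx(t),
\end{cases}\tag{1}
$$

with $x(t)\in\mathbb R^d$, $z(t,\theta)\in\mathbb R^m$ and $u(t),y(t)\in\mathbb R$. Thus $z(t,0)=Cx(t-h)$. The model of [1] has $m=1$. Define

$$
D(s,w)=\det(sI-A-wBC),\qquad N(s,w)=C_y\operatorname{adj}(sI-A-wBC)B_u.
$$

Both have degree at most $m$ in $w$. The polynomial $D_0$ is monic of degree $d$, while $\deg D_j\le d-j$ and $\deg N_j\le d-1-j$.

A controller of order $n$ is a real system

$$
\dot{\hat x}=L\hat x+My,\qquad u=K\hat x,\qquad\hat x(t)\in\mathbb R^n.
$$

The additional input term used in [1] can be absorbed in $L$. Put $q=\det(sI-L)$ and $p=K\operatorname{adj}(sI-L)M$. Every pair with $q$ monic of degree $n$ and $\deg p<n$ arises in this way. The closed-loop eigenvalues are the zeros of $\tilde f$, where

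$$
f=qD-pN,\qquad\deg f_0=n+d>\deg f_j\quad(j\ge1).\tag{2}
$$

The controller *achieves the rate* $\delta$ if $\tilde f$ has no zero in $\mathbb H_\delta$. Since the closed loop is retarded, this is equivalent to exponential decay at some rate larger than $\delta$ [15]. We denote by $n^\star(\delta)$ the least order of such a controller.

The *slope* of $f\in\mathbb R[s,w]$, with $f_0\ne0$, is

$$
\operatorname{sl}(f)=\min_{j\ge1}\frac{\deg f_0-\deg f_j}{j}\in\mathbb Q\cup\{\infty\}.
$$

Let $r_0=\operatorname{sl}(D)$, so that $r_0\ge1$. If $r_0<\infty$, the large zeros of $\tilde D$ form finitely many chains [16, Ch. 12]. On each chain the imaginary parts grow linearly and $|e^{-hs}|\asymp|s|^\tau$ for some $\tau$. The least such $\tau$ is $r_0$. Hence the number of open-loop eigenvalues in $\mathbb H_\delta$ satisfies

$$
n_0(\delta)\asymp e^{h\delta/r_0}.\tag{3}
$$

**Remark 1.** The proofs in Sections 2–4 only use that $D_0$ is monic of degree $d\geq1$ and that all other $D_j$ and all $N_j$ have lower degree. They therefore also cover retarded plants with commensurate state, input and output delays.

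### 2.2 Controllability and observability

**Assumption 1.** The functions $\tilde D$ and $\tilde N$ have no common zero.

This says that every mode is controllable and observable. By (2), it is necessary for all rates to be achievable.

Let $\mathcal P$ be the ring of entire functions of the form $\sum_{j=0}^JR_j(s)e^{-jhs}$ with real rational $R_j$. Let $\mathcal P_J$ consist of those in which only $1\le j\le J$ occur. The next lemma is known [17], and we include its short proof.

**Lemma 1.** *Under Assumption 1, $D$ and $N$ are coprime in $\mathbb R(s)[w]$, and there exist $X,Y\in\mathcal P$ with $X\tilde D-Y\tilde N=1$.*

*Proof.* If they were not coprime, Gauss's lemma would give a nonconstant common factor $g\in\mathbb R[s,w]$. Since $D$ is monic in $s$, we may take $g$ monic in $s$, of degree $l\ge1$. Then $\tilde g(s)\sim s^l$ as $s\to+\infty$. A zero-free entire function of exponential type is an exponential, so $\tilde g$ has a zero. This contradicts Assumption 1.

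Thus $UD-VN=\Lambda$ for some $U,V\in\mathbb R[s,w]$ and some nonzero $\Lambda\in\mathbb R[s]$. By Assumption 1 and Hermite interpolation at the zeros of $\Lambda$, there are $\alpha,\beta\in\mathbb R[s]$ for which $H=(1-\alpha\tilde D+\beta\tilde N)/\Lambda$ is entire. Take $(X,Y)=(\alpha+H\tilde U,\ \beta+H\tilde V)$. ∎

### 2.3 The feedback index

Let $\Delta_{jk}=D_jN_k-D_kN_j$, and define

$$
r=\min_{\substack{1\le j<k\le m\\ \Delta_{jk}\ne0}}\ \max\left\{\frac{\deg\Delta_{0k}-\deg\Delta_{jk}}{j},\ \frac{\deg\Delta_{0j}-\deg\Delta_{jk}}{k}\right\},\tag{4}
$$

with $\min\emptyset=\infty$. By Cramer's rule, every $f=qD-pN$ satisfies

$$
\Delta_{jk}f_0=\Delta_{0k}f_j-\Delta_{0j}f_k.\tag{5}
$$

**Lemma 2.** *Under Assumption 1, $r$ is the largest slope of $f=qD-pN$ over all $q,p\in\mathbb R[s]$ with $f_0\ne0$, without restriction on their degrees. In particular, $r\ge r_0$.*

*Proof.* If $\Delta_{jk}\ne0$, one of the two terms on the right of (5) has degree at least $\deg\Delta_{jk}+\deg f_0$. Hence $\operatorname{sl}(f)\le r$. It remains to attain this value.

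If all $\Delta_{0k}$ vanish, then $N=(N_0/D_0)D$. Coprimality gives $D=D_0$, and $(q,p)=(1,0)$ has infinite slope.

Otherwise take $(q,p)=(N_k,D_k)$ for some $k$ with $\Delta_{0k}\ne0$, so that $f_j=\Delta_{jk}$. If $r=\infty$, then $f=f_0$. If $r<\infty$, choose $k$ to maximize $\deg\Delta_{0k}+rk$. For $j\ge1$, definition (4) then gives

$$
\deg\Delta_{jk}\le\max\{\deg\Delta_{0k}-rj,\ \deg\Delta_{0j}-rk\}=\deg\Delta_{0k}-rj.
$$

Thus $\operatorname{sl}(f)\ge r$. ∎

## 3 Synthesis of the controller

A fixed, possibly improper, feedback of slope $r$ makes the delayed terms harmless above the frequency $c\rho^{1/r}$. We cancel them below that frequency, move the finitely many remaining eigenvalues, and finally restore properness.

### 3.1 Approximation on a frequency band

The approximation is a damped frequency-sampling filter. Its order is essentially the time-bandwidth product, in line with the Hankel singular values in [9].

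**Lemma 3.** *Fix $E\in\mathcal P_J$ and $\varepsilon\in(0,1)$, and let $a=a(\delta)$ satisfy $\log a\asymp\delta$. Put*

$$
b=4\lceil\sqrt a\,\rceil,\qquad\chi(\omega)=\frac1{1+(\omega/a)^b}.
$$

*For large $\delta$ there is a real rational function $\psi$, of relative degree larger than $d$, such that*

$$
|\psi(s)-\chi(\omega)E(s)|\le e^{-a^{1/4}}(1+|\omega|)^{-d}\quad\text{on }\mathbb L_\delta.
$$

*It has a monic denominator $\Pi$ that is the same for all $E\in\mathcal P_J$, has no zero in $\mathbb H_\delta$, and has degree at most $(1+\varepsilon)^2Jha/\pi+d+1$.*

*Proof.* Set $\lambda=a^{1/3}$, $T=(1+\varepsilon)Jh$ and

$$
\Phi(\zeta)=\frac{(1+\zeta)^dE(\zeta-\delta)}{1+(\zeta/a)^b},\qquad-\frac{3\lambda}{\varepsilon}\le\operatorname{Re}\zeta\le\lambda.
$$

In this strip, either $|\zeta|\le a/2$, or the argument of $\zeta^b$ is $O(b\lambda/a)=o(1)$ modulo $2\pi$. In both cases $|1+(\zeta/a)^b|\ge\frac12\max(1,|\zeta/a|^b)$. Hence $\Phi$ is analytic in the strip, and

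$$
|\Phi(\zeta)|\le a^c(1+|\zeta|)^c\min(1,|\zeta/a|^{-b})\max\big(e^{-h\operatorname{Re}\zeta},e^{-Jh\operatorname{Re}\zeta}\big).\tag{6}
$$

Integrate

$$
\frac{\Phi(\zeta)}{(1-e^{-T(\zeta+\lambda)})(i\omega-\zeta)}
$$

around the strip. The poles are $i\omega$ and $\zeta_l=-\lambda+2\pi il/T$ for $l\in\mathbb Z$. Close the contour by horizontal segments midway between the $\zeta_l$, whose contributions tend to zero.

By (6), the right edge contributes $O(a^ce^{-h\lambda})$. So does the left edge, where the exponent is

$$
Jh\frac{3\lambda}\varepsilon-T\Big(\frac{3\lambda}\varepsilon-\lambda\Big)=(\varepsilon-2)Jh\lambda\le-h\lambda.
$$

Moreover $|\Phi(i\omega)e^{-T(i\omega+\lambda)}|\le a^ce^{-h\lambda}$. The residue theorem therefore gives, uniformly in $\omega$,

$$
\Phi(i\omega)=\sum_{l\in\mathbb Z}\frac{\Phi(\zeta_l)}{T(i\omega-\zeta_l)}+O(a^ce^{-h\lambda}).
$$

The terms with $|\operatorname{Im}\zeta_l|>(1+\varepsilon)a$ total at most $a^ce^{Jh\lambda}(1+\varepsilon)^{-b/2}$. This is absorbed in the error, since $b/\lambda\to\infty$. At most $(1+\varepsilon)aT/\pi+1$ terms remain, and their sum is $\Psi(i\omega)$ for a real, strictly proper rational function $\Psi$. Take $\psi(s)=\Psi(s+\delta)/(s+\delta+1)^d$. ∎

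### 3.2 Restoring properness

**Lemma 4.** *Fix $\delta$. Let $q,p,F\in\mathbb R[s]$, where $F$ is monic and has no zero in $\mathbb H_\delta$, and $\deg q,\deg p\le\deg F+d_1$ with $d_1\ge0$. Suppose that*

$$
W=\frac{q\tilde D-p\tilde N}{F}-1
$$

*satisfies $|W|<1$ on $\mathbb H_\delta$ and tends to zero at infinity there. Then $n^\star(\delta)\le\deg F+d+d_1$.*

*Proof.* Let $P_\sigma=(s+\sigma)^{2d+d_1}$, and write $P_\sigma=Q_\sigma D_0+R_\sigma$ with $\deg R_\sigma<d$. The pair

$$
\bar q=Q_\sigma F+R_\sigma q,\qquad\bar p=R_\sigma p
$$

is a controller of the stated order, and

$$
\frac{\bar q\tilde D-\bar p\tilde N}{FP_\sigma}=1+W+\frac{Q_\sigma}{P_\sigma}\big(\tilde D-D_0-D_0W\big).
$$

The polynomial $Q_\sigma$ has total degree $d+d_1$ in $(s,\sigma)$. Thus $|Q_\sigma/P_\sigma|\le c(|s|+\sigma)^{-d}$ on $\mathbb H_\delta$ for large $\sigma$. The last bracket is continuous and $o(|s|^d)$ at infinity, so the last term tends to zero uniformly as $\sigma\to\infty$. Since $\sup|W|<1$, the right side has no zero in $\mathbb H_\delta$ for large $\sigma$. ∎

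### 3.3 Stability analysis

**Theorem 1.** *Let Assumption 1 hold. Fix $q_*,p_*\in\mathbb R[s]$ such that $g=q_*D-p_*N$ has $g_0\ne0$ and $\operatorname{sl}(g)>0$.*

*(a) If $g=g_0$, then $n^\star(\delta)=O(\delta)$.*

*(b) Let $E_q,E_p\in\mathcal P_J$ satisfy $E_q\tilde D-E_p\tilde N=\tilde g-g_0$. Let $\varepsilon\in(0,1)$ and $\log\Omega(\delta)\asymp\delta$, and suppose that for large $\delta$*

$$
|\tilde g(s)-g_0(s)|\le(1-\varepsilon)|g_0(s)|\quad\text{for }s\in\mathbb L_\delta,\ |\omega|\ge\Omega.\tag{7}
$$

*Then $n^\star(\delta)\le(1+\varepsilon)^3Jh\,\Omega/\pi+O(\delta)$.*

*Proof.* After scaling, $g_0$ is monic, of degree $d_*$ say. For large $\delta$ we have $|g_0|\ge1$ on $\mathbb L_\delta$. On that line we also have $|s+2\delta|=|s|\ge\delta$ and $|\tilde D|,|\tilde N|\le c\rho^m|s|^d$.

*Step 1: cancelling the delayed terms.* In case (b), apply Lemma 3 to $E_q$ and $E_p$ with $a=(1+\varepsilon)\Omega$. This gives $\psi_q$ and $\psi_p$ such that, on $\mathbb L_\delta$,

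$$
(q_*-\psi_q)\tilde D-(p_*-\psi_p)\tilde N=g_0+(1-\chi)(\tilde g-g_0)+\eta_1,\qquad|\eta_1|\le e^{c\delta-a^{1/4}}.\tag{8}
$$

In case (a), set $\psi_q=\psi_p=\eta_1=0$ and $\chi=\Pi=1$.

*Step 2: moving the zeros of $g_0$.* Let $\kappa\ge\delta$ be an integer. Until it is chosen, constants do not depend on $\kappa$. Write

$$
F=(s+2\delta)^\kappa=Qg_0+R,\qquad\deg R<d_*.
$$

Hermite's interpolation formula, on a fixed circle around the zeros of $g_0$, bounds the coefficients of $R$ by $c(3\delta)^\kappa$. Hence

$$
|R/F|\le c|s|^{d_*}(3\delta/|s|)^\kappa\quad\text{on }\mathbb L_\delta.\tag{9}
$$

The functions of Lemma 1 satisfy $|X|,|Y|\le c(1+|s|)^\mu e^{c|\operatorname{Re}s|}$ for some integer $\mu\ge0$. Let $\hat X,\hat Y$ be their Taylor polynomials at $-\delta$ of degree less than $\kappa'=\kappa-d_*-d-\mu$. Apply Taylor's formula along $\mathbb L_\delta$, with Cauchy's estimate on circles of radius $\kappa$. This gives

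$$
|X-\hat X|,\ |Y-\hat Y|\le c^\kappa\kappa^{-\kappa'}|s|^{\kappa'+\mu}\quad\text{on }\mathbb L_\delta.
$$

Put $\eta_2=\hat X\tilde D-\hat Y\tilde N-1$. By (9), $|R\eta_2/F|\le(c_0\delta/\kappa)^\kappa$ on $\mathbb L_\delta$ for some constant $c_0\ge1$. Choose $\kappa=\lceil2c_0\delta\rceil$, which makes this at most $2^{-\kappa}$.

*Step 3: the closed loop.* Define

$$
q=Q(q_*-\psi_q)+R\hat X,\qquad p=Q(p_*-\psi_p)+R\hat Y,
$$

and $W=(q\tilde D-p\tilde N)/F-1$. Then

$$
FW=Q(\tilde g-g_0)-Q(\psi_q\tilde D-\psi_p\tilde N)+R\eta_2.
$$

For fixed $\delta$, each term is $O(|s|^{\kappa-1})$ in $\mathbb H_\delta$. So $W$ is analytic there and vanishes at infinity. On $\mathbb L_\delta$, (8) gives

$$
W=\frac{Qg_0}{F}\left((1-\chi)\frac{\tilde g-g_0}{g_0}+\frac{\eta_1}{g_0}\right)+\frac{R\eta_2}{F}.
$$

In case (a), only the last term is present. In case (b), (9) shows that $|Qg_0/F|=|1-R/F|$ is at most $e^{c\delta}$ on $\mathbb L_\delta$, and at most $1+o(1)$ where $|\omega|\ge\Omega$.

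- For $|\omega|\le\Omega$, we have $1-\chi\le(1+\varepsilon)^{-b}$ and $|\tilde g-g_0|\le e^{c\delta}$. Hence $W=o(1)$.
- For $|\omega|\ge\Omega$, (7) gives $|W|\le1-\varepsilon+o(1)$.

By the maximum principle, $|W|<1$ on $\mathbb H_\delta$ for large $\delta$. Lemma 4, applied to $(\Pi q,\Pi p,\Pi F)$ with $d_1=\max(\deg q_*,\deg p_*)$, gives $n^\star\le\deg\Pi+\kappa+d+d_1$. ∎

**Corollary 1.** *Under Assumption 1, $n^\star(\delta)=O(\delta)$ if $r=\infty$, and $n^\star(\delta)=O(e^{h\delta/r})$ otherwise.*

*Proof.* Take $g$ of slope $r$ from Lemma 2. If $r=\infty$, use (a). Otherwise use (b) with $(E_q,E_p)=(\tilde g-g_0)(X,Y)$. On $\mathbb L_\delta$ we have $\rho^j|g_j/g_0|\le c(\rho/|s|^r)^j$. So (7) holds with $\varepsilon=1/2$ when $\Omega$ is a large multiple of $\rho^{1/r}$. ∎

## 4 Lower bounds on the order of the controller

### 4.1 Frozen frequencies

We now freeze $s$ and regard $f(s,w)$ as a polynomial in $w$. This viewpoint is classical in the study of stability switches and of large delays [12, 13]. What is needed here is an estimate that is linear in the degree and independent of the coefficients.

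**Lemma 5.** *Let a controller of order $n$ achieve the rate $\delta$, and put $\nu=n+d$. There is a set $\mathcal E\subset\mathbb R$ of measure at most $2\pi m(2m\nu+1)/h$ such that*

$$
f_0(s)\ne0,\qquad\rho^j|f_j(s)|\le2^m|f_0(s)|\qquad(s\in\mathbb L_\delta,\ \omega\notin\mathcal E,\ 0\le j\le m).\tag{10}
$$

*Proof.* Let $P_\omega(v)=f(-\delta+i\omega,\rho v)$. Let $\mathcal E$ be the set of $\omega$ for which $P_\omega$ has a zero in the open unit disk. Outside $\mathcal E$ we have $P_\omega(v)=f_0(s)\prod_l(1-\xi_lv)$ with $|\xi_l|\le1$, which gives (10).

Consider the resultant of $P_\omega(v)$ and $v^m\overline{P_\omega(1/\bar v)}$, both taken with formal degree $m$. It is a polynomial in $\omega$ of degree at most $2m\nu$. It is not identically zero, because after normalization the two polynomials tend to $1$ and $v^m$ as $\omega\to\infty$. It vanishes whenever $P_\omega$ has a zero on the unit circle. Its real zeros thus cut $\mathbb R$ into at most $2m\nu+1$ open intervals, on each of which the number $\iota$ of zeros of $P_\omega$ in the disk is constant.

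On such an interval $I$, let $\vartheta(\omega,\phi)$ be a continuous argument of $P_\omega(e^{i\phi})$ on $I\times\mathbb R$. Splitting $P_\omega$ into linear factors shows that

$$
|\vartheta(\omega,\phi)-\vartheta(\omega,0)-\iota\phi|\le m\pi.
$$

Now $\tilde f(-\delta+i\omega)=P_\omega(e^{-ih\omega})$. Over $[\omega_1,\omega_2]\subset I$, its argument therefore increases by at most

$$
\vartheta(\omega_2,0)-\vartheta(\omega_1,0)-\iota h(\omega_2-\omega_1)+2m\pi.
$$

The polynomial $\omega\mapsto P_\omega(1)$ has degree $\nu$, so the variations of $\vartheta(\cdot,0)$ over all the intervals total at most $\pi\nu$. Exhaust the intervals and sum. The argument of $\tilde f$ along $\mathbb L_\delta$ increases by at most

$$
\pi\nu-h|\mathcal E|+2m\pi(2m\nu+1).
$$

On the other hand, $\tilde f$ has no zero in $\mathbb H_\delta$ and $\tilde f(s)\sim s^\nu$ there. By the argument principle, the increase equals $\pi\nu$. ∎

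### 4.2 The three growth rates

**Theorem 2.** *Under Assumption 1, exactly one of the following cases occurs for system (1).*

*(i) There exist $q_*,p_*\in\mathbb R[s]$ with $q_*D-p_*N=1$. Then $n^\star(\delta)$ is bounded.*

*(ii) No such pair exists, and $r=\infty$. Then $n^\star(\delta)\asymp\delta$.*

*(iii) $r<\infty$. Then $n^\star(\delta)\asymp e^{h\delta/r}$.*

*Proof.* By Lemma 2, (i) implies $r=\infty$, so the cases are exclusive. Case (i) follows from Lemma 4 with $F=1$ and $W=0$. The other upper bounds are Corollary 1. For the lower bounds, consider a controller of order $n$ that achieves a large rate $\delta$, and let $\nu=n+d$.

*Case (iii).* Choose $(j,k)$ attaining the minimum in (4). For $s\in\mathbb L_\delta$ with $\omega\notin\mathcal E$, (5) and (10) give

$$
1\le2^m\left(\rho^{-j}\left|\frac{\Delta_{0k}}{\Delta_{jk}}\right|+\rho^{-k}\left|\frac{\Delta_{0j}}{\Delta_{jk}}\right|\right)\le c\left(\frac{|s|^r}\rho\right)^j+c\left(\frac{|s|^r}\rho\right)^k.
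$$

Hence $|s|\ge\rho^{1/r}/c$. So $\mathcal E$ contains every $\omega$ with $|\omega|<\rho^{1/r}/c-\delta$, and Lemma 5 gives $n\ge\rho^{1/r}/c$.

*Case (ii).* The pairs $(D_j,N_j)$ with $j\ge1$ are not all zero, since otherwise Assumption 1 would give (i). They are proportional because $r=\infty$. Write $(D_j,N_j)=e_j\cdot(p_*,q_*)$, with polynomials $e_j$ and coprime $p_*,q_*$, and fix $k$ with $e_k\ne0$.

The polynomial $q_*D-p_*N$ does not depend on $w$ and is not a nonzero constant. It therefore vanishes at some $s_0\in\mathbb C$, where $(\tilde D,\tilde N)=\tau(p_*,q_*)$ for some $\tau\in\mathbb C$. With $\xi=qp_*-pq_*$, we have $\tilde f(s_0)=\tau\xi(s_0)$ and $f_k=e_k\xi$. The maximum principle, on a small circle avoiding the zeros of $e_k$, gives

$$
|\tilde f(s_0)|\le c\max_{|s-s_0|\le1}|f_k(s)|.\tag{11}
$$

We use the following Remez-type inequality. Let $S$ be a subset of a line, of length at least $\delta$ and contained in $|s|\le2\delta$. Every polynomial $P$ of degree at most $\nu$ satisfies

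$$
|P(s)|\le\big|c(s+2\delta)/\delta\big|^\nu\sup_S|P|,\qquad s\in\mathbb H_\delta.\tag{12}
$$

It follows from Lagrange interpolation at points $t_0,\dots,t_\nu\in S$ with $|t_j-t_l|\ge|j-l|\delta/(2\nu)$.

We may assume $\nu\le\varepsilon\delta$ for a small fixed $\varepsilon>0$, since otherwise there is nothing to prove. Then $|\mathcal E|\le\delta$. Let $\mathcal M=\max_{[0,\delta]}|f_0|$, attained at $s_1$. Apply (12) to $f_0$ with $S=[0,\delta]$. Then use (10) and apply (12) to $f_j$ with $S=\{-\delta+i\omega:|\omega|\le\delta,\ \omega\notin\mathcal E\}$. For some constant $c_1\ge1$ and all $j$, we obtain

$$
\rho^j|f_j(s)|,\ |\tilde f(s)|\ \le\ \mathcal M\big|c_1(s+2\delta)/\delta\big|^\nu,\qquad s\in\mathbb H_\delta.\tag{13}
$$

If $\varepsilon$ is small enough, this yields $|\tilde f(s_1)|\ge\mathcal M\big(1-m(3c_1)^\nu/\rho\big)\ge\mathcal M/2$.

The logarithm of the right side of (13), minus $\log|\tilde f|$, is a nonnegative harmonic function on $\mathbb H_\delta$. It is at most $c\nu$ at $s_1$. The points $s_0$ and $s_1$ stay at bounded hyperbolic distance in $\mathbb H_\delta$, so Harnack's inequality gives $|\tilde f(s_0)|\ge c^{-\nu}\mathcal M$. But (11) and (13) give $|\tilde f(s_0)|\le c^\nu\mathcal M/\rho$. Therefore $\nu\ge\delta/c$. ∎

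Combining Theorem 2 with (3) gives the comparison with pole placement.

**Corollary 2.** *Under Assumption 1, if $r<\infty$, then $n^\star\asymp n_0^{\,r_0/r}$ with $r_0/r\le1$. The supremum of the rates achievable with at most $n$ states is $(r/h)\log n+O(1)$ as $n\to\infty$.*

### 4.3 The exact constant for rings

Suppose that the channels join $m$ scalar subsystems in a single loop, with $k$ channels lying between the actuator and the sensor. Then $D$ and $N$ have the form below. The lower bound rests on the minimum energy delay property of minimum-phase signals [14].

**Theorem 3.** *Let Assumption 1 hold, and suppose that*

$$
D=D_0+D_mw^m,\qquad N=N_kw^k,\qquad D_m\ne0,\qquad m/2\le k<m.
$$

*Write $D_m/D_0\sim\gamma s^{-\ell}$ at infinity, and put $\Omega_0=(|\gamma|e^{mh\delta})^{1/\ell}$. Then*

$$
n^\star(\delta)\sim\frac{(m-k)h}{\pi}\,\Omega_0,\qquad\frac{n^\star(\delta)}{n_0(\delta)}\longrightarrow1-\frac km.
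$$

*Proof.* Put $T=(m-k)h$. Assumption 1 implies $N_k\ne0$. Apply Theorem 1(b) with

$$
(q_*,p_*)=(N_k,0),\qquad(E_q,E_p)=(0,-D_me^{-Ts}),\qquad J=m-k.
$$

For every $\varepsilon<1/2$, condition (7) holds with $\Omega=(1+2\varepsilon)\Omega_0$. Hence $n^\star\le(1+o(1))T\Omega_0/\pi$.

Conversely, let a controller of order $n$ achieve the rate $\delta$, and put $\nu=n+d$. Define

$$
G(\zeta)=\tilde f(\zeta-\delta)=G_0(\zeta)+G_k(\zeta)e^{-kh\zeta}+G_m(\zeta)e^{-mh\zeta},\qquad G^\sharp(\zeta)=e^{-mh\zeta}G(-\zeta),
$$

where $G_j(\zeta)=\rho^jf_j(\zeta-\delta)$. The ratio $G^\sharp/G$ is analytic and bounded for $\operatorname{Re}\zeta\ge0$, and has modulus one on the imaginary axis. It is thus the transfer function of a causal isometry of $L^2(0,\infty)$.

Let $\varphi\in H_0^\nu(0,T)$, extended by zero. The isometry maps the signal with Laplace transform $G\hat\varphi$ to the one with transform $G^\sharp\hat\varphi$. Since $T\le kh$, their restrictions to $(0,T)$ are $v=G_0(\partial_t)\varphi$ and $G_m(-\partial_t)\varphi$. By causality, $\|G_m(-\partial_t)\varphi\|\le\|v\|$. Now $f_0=qD_0$ and $f_m=qD_m$, so Plancherel's theorem gives

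$$
\int_{\mathbb R}\left|\frac{\rho^mD_m}{D_0}(-\delta+i\omega)\right|^2|\hat v(i\omega)|^2\,d\omega\le\int_{\mathbb R}|\hat v(i\omega)|^2\,d\omega.\tag{14}
$$

A function $v\in L^2(0,T)$ arises in this way if it meets $\nu$ linear conditions. Indeed, solve $G_0(\partial_t)\varphi=v$ with zero initial data and require zero final data. Hence (14) holds for some nonzero $v$ in the span of $\sin(\pi lt/T)$, $1\le l\le\nu+1$.

For the probability measure proportional to $|\hat v|^2d\omega$, the mean of $\omega^2$ is at most $\pi^2(\nu+1)^2/T^2$. The weight in (14) equals $(1+o(1))\,\Omega_0^{2\ell}(\delta^2+\omega^2)^{-\ell}$, uniformly in $\omega$. Jensen's inequality yields

$$
(1-o(1))\,\Omega_0^2\le\delta^2+\frac{\pi^2(n+d+1)^2}{T^2}.\tag{15}
$$

This is the matching lower bound.

Finally, the zeros $s_l$ of $\tilde D$, indexed by $l\in\mathbb Z$, satisfy $|s_l|\sim2\pi|l|/(mh)$ and $|s_l|^\ell\sim|\gamma|e^{-mh\operatorname{Re}s_l}$ [16, Ch. 12]. Hence $n_0\sim mh\,\Omega_0/\pi$. ∎

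## 5 Applications

Assumption 1 is in force throughout this section. It is immediate in each explicit example.

### 5.1 One transport channel

For $m=1$ the set in (4) is empty, so $n^\star=O(\delta)$. If $D_1\ne0$, this reads

$$
n^\star=O(\log n_0),
$$

whereas the design of [1] has order at least $n_0$. The least order is then bounded if $\Delta_{01}/\gcd(D_1,N_1)$ is constant, and is of order $\delta$ otherwise.

The transport example of [1] has $D=s-1+2w$ and $N=1$, and falls in case (i). Lemma 4 returns the first-order high-gain controller $-(\sigma+1)^2/(s+2\sigma+1)$, which achieves any given rate for large $\sigma$.

### 5.2 Several transport channels

Let $m,d\ge2$, and write

$$
\det(I-\xi BC)=\sum_j\alpha_j\xi^j,\qquad C_y\operatorname{adj}(I-\xi BC)B_u=\sum_j\beta_j\xi^j.
$$

The numbers $\alpha_j$ and $\beta_j$ are the coefficients of $s^{d-j}$ in $D_j$ and of $s^{d-1-j}$ in $N_j$. If $\alpha_1\beta_2\ne\alpha_2\beta_1$, then $\deg\Delta_{12}=2d-4$, while $\deg\Delta_{0j}\le2d-1-j$. Thus $1\le r_0\le r\le1$, and

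$$
n^\star\asymp n_0\asymp e^{h\delta}.
$$

The condition fails only on a proper algebraic subset of the data, since example (16) below with $y=x_2$, padded with zeros, satisfies it.

Intermediate growth also occurs. For integers $1\le j\le k$, consider the two-channel plant

$$
x_1^{(k)}(t)=-x_2(t-h)+u(t),\qquad x_2^{(j)}(t)=x_1(t-h)-x_2(t-h),\qquad y=x_2.
$$

Here $D=s^{j+k}+s^kw+w^2$ and $N=w$, so $r_0=j$ and $r=(j+k)/2$. Therefore $n^\star\asymp n_0^{\,2j/(j+k)}$, and every rational exponent in $(0,1]$ is attained.

### 5.3 A ring of two integrators

Consider

$$
\dot x_1(t)=x_2(t-h)+u(t),\qquad\dot x_2(t)=x_1(t-h),\tag{16}
$$

for which $D=s^2-w^2$ and $n_0\sim2he^{h\delta}/\pi$.

With $y=x_1$, we have $N=s$. This is case (ii), so $n^\star\asymp\delta$.

With $y=x_2$, we have $N=w$, and Theorem 3 gives $n^\star\sim he^{h\delta}/\pi$. The $o(1)$ in (15) is zero here, so for every $\delta>0$

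$$
n^\star(\delta)\ge\frac h\pi\sqrt{\max(e^{2h\delta}-\delta^2,\,0)}-3.
$$

For $h=1$ and $\delta=10$, more than $7000$ states are necessary. Moving the sensor thus changes the least order from linear to exponential, although the eigenvalues to be moved are the same.

## 6 Conclusions

For ODE-transport interconnections with scalar input and output, a common delay, and no uncontrollable or unobservable mode, the least controller order is bounded, linear or exponential in the decay rate. The number of slow modes, which sets the size of a pole placement design, overestimates it exponentially with one channel and an infinite spectrum. It has the right order of magnitude for generic plants with several channels and at least two ODE states. The leading constant has been obtained only for the rings of Theorem 3. Its value in general, multivariable plants, incommensurate delays and robustness to model errors are not settled here.
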